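\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Em}{\mathcal{E}_{\mathrm{multi}}}
\newcommand{\Tc}{T_{\mathrm{crit}}}

\title{\textbf{Short Proofs of Energy Monotonicity\\for Multi-Head Self-Attention}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pendharkar proved that multi-head self-attention with symmetric scores and aligned values increases a total energy, in flat space and on the sphere. The same paper identified the radial shadows that can make the energy of an individual head decrease. We derive both results from a single equation of motion, in which the sphere constraint appears as a scalar multiplier. Pairing the equation with the velocity gives the total energy identity. Pairing it with the output of one head gives the per-head identities. No projection identities are needed, and the score matrices need not be projections. We also give an explicit upper bound on the time for which the Radial Dominance condition can hold. For the total energy our proof streamlines a standard computation; the larger saving is in the per-head theorem.
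\end{abstract}

\section{Introduction}

\subsection*{Background}

In the model of Geshkovski, Letrouit, Polyanskiy, and Rigollet \cite{GLPR25}, the tokens of a transformer are interacting particles on a sphere and depth plays the role of time. With one head and suitable symmetric weights, an interaction energy increases along trajectories. Pendharkar \cite{Pen26} studied an unnormalized flow with $H$ heads, each carrying its own energy $\E^h$. The main theorem there says that $\Em=\sum_h\E^h$ grows at a rate equal to the mean squared speed of the tokens \cite[Theorem~11]{Pen26}. Two companion results describe the individual energies \cite[Theorems~16 and~17]{Pen26}. The second exhibits the radial shadow, which that paper regards as its central finding. We prove all three.

\subsection*{The cost of projecting}

The proofs in \cite{Pen26} treat the tangential projection as an operator. They establish two identities for it and handle flat and sphere dynamics separately. For an individual head they also assume $M_h^2=M_h$, use this to insert score matrices into the velocity, move the projection across an inner product, and evaluate self and cross terms in turn. These steps can be skipped. It is enough to know that the constraint subtracts a scalar multiple of $x_i$ from the velocity of token $i$.

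\subsection*{This paper}

\noindent
\textbf{(i) Total energy (Theorem~\ref{thm:total}).}
One argument gives $d\Em/dt=\frac1n\sum_i\|\dot x_i\|^2$ for both dynamics, for all symmetric score matrices and all configurations.

\medskip\noindent
\textbf{(ii) Individual heads (Theorem~\ref{thm:head}).}
One more inner product gives the flat per-head identity and the radial shadow identity together. Monotonicity under Radial Dominance follows.

\medskip\noindent
\textbf{(iii) Lifetime of Radial Dominance (Theorem~\ref{thm:time}).}
The statement of \cite[Theorem~17]{Pen26} also asserts that Radial Dominance eventually fails when $H\ge2$. We prove this with an explicit bound. Parts (i) and (ii) do not depend on it.

\subsection*{What is new}

\begin{itemize}
\item \textbf{A shorter proof with fewer hypotheses.} Both projection identities and the case analysis of self and cross terms disappear. The per-head formulas and their signs hold without $M_h^2=M_h$ or $M_h\succeq0$.
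\item \textbf{Eventual failure without clustering.} The justification in \cite{Pen26} presupposes that the tokens cluster, which is left open there. Our proof uses the energy identity instead.
\end{itemize}
For Theorem~\ref{thm:total} alone the gain is modest. The shortest earlier argument we know is the single-head computation in \cite[Section~1.4]{BKKRW25}. Adapting it to a sum of heads gives a proof of comparable length, and we do not claim a different underlying mechanism.

\subsection*{Relation to prior work}

The model, the conditions, and the formulas in Theorems~\ref{thm:total} and~\ref{thm:head} are from \cite{Pen26}, as is the one-line estimate that turns Radial Dominance into a sign. Single-head energy identities appear in \cite[Section~3.2]{GLPR25} and in Burger et al.\ \cite{BKKRW25}, whose Lemma~2.6 is a chain rule for general symmetric kernels on compact manifolds. Our two devices are classical: differentiating a symmetric function along the diagonal, and the principle that a constraint force does no work. Kuehn and Yoon \cite[equation~(3.1)]{KY26} write the single-head flow with a scalar multiplier in order to study its spectral modes. Tomihari and Karakida \cite[Proposition~4.2]{TK25} consider a multi-head energy without the sphere constraint, under an orthogonality assumption. Massucco et al.\ \cite{MDCBS26} study a mean-field multi-head model with time-dependent weights. No result from these papers is used in our proofs.

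\subsection*{Organization}

Section~\ref{sec:setup} contains the definitions. Sections~\ref{sec:total} and~\ref{sec:head} give the two short proofs, and Section~\ref{sec:time} bounds the lifetime of Radial Dominance. Sections~\ref{sec:conclusion} and~\ref{sec:open} close with a summary and a remaining question.

\section{Setup and Notation}\label{sec:setup}

\subsection{Energies and the Equation of Motion}

Fix $\beta>0$ and score matrices $M_1,\dots,M_H\in\R^{d\times d}$. For tokens $x_1,\dots,x_n\in\R^d$, the \textbf{energy} of head $h$ and its \textbf{output} at token $i$ are
\begin{equation}\label{eq:defs}
  \E^h=\frac1{2\beta n^2}\sum_{i,j}e^{\beta\langle x_i,M_hx_j\rangle},
  \qquad
  f_i^h=\sum_j e^{\beta\langle x_i,M_hx_j\rangle}M_hx_j .
\end{equation}
Put $\Em=\sum_h\E^h$ and $v_i=\frac1n\sum_hf_i^h$. The \textbf{flat dynamics} are $\dot x_i=v_i$. The \textbf{sphere dynamics} are $\dot x_i=v_i-\langle v_i,x_i\rangle x_i$, with every $x_i$ on the unit sphere.

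Write $a_i^h=\langle f_i^h,x_i\rangle$ for the \textbf{radial shadow} of head $h$. By definition, both dynamics have the form
\begin{equation}\label{eq:motion}
  n\dot x_i=\sum_{k=1}^H f_i^k-r_ix_i,
  \qquad
  r_i=\begin{cases}0&\text{(flat)},\\ \sum_k a_i^k&\text{(sphere)}.\end{cases}
\end{equation}
Sphere solutions exist for all time by compactness. Statements about flat solutions refer to their interval of existence.

\begin{definition}[Tangential size and alignment]
On the sphere, let $b_i^h=\|f_i^h-a_i^hx_i\|$ and $\rho_i^h=|a_i^h|/\|f_i^h\|\in[0,1]$, with $\rho_i^h=0$ if $f_i^h=0$. Thus
\[
  (b_i^h)^2=\|f_i^h\|^2-(a_i^h)^2=\bigl(1-(\rho_i^h)^2\bigr)\|f_i^h\|^2 .
\]
\end{definition}

\subsection{Conditions on the Heads}

We keep the letters used in \cite{Pen26}.

\begin{condition}[S --- Score Symmetry]
Every $M_h$ is symmetric.
\end{condition}

\begin{condition}[V --- Value Alignment]
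The value matrix of head $h$ is $M_h$. This is already built into \eqref{eq:defs}.
\end{condition}

\begin{condition}[O --- Orthogonal Subspaces]
$M_kM_h=0$ whenever $k\ne h$.
\end{condition}

\begin{condition}[$\tau$ --- Radial Dominance]
For all $i$ and $h$,
\[
  \sum_{k\ne h}|a_i^k|\le\bigl(1-(\rho_i^h)^2\bigr)\|f_i^h\| .
\]
When $f_i^h\neq0$ the right side is $(b_i^h)^2/\|f_i^h\|$, which is the form given in \cite{Pen26}. That paper excludes the case $f_i^h=0$, while we allow it.
\end{condition}

\subsection{Standing Assumptions}

Conditions S and V are always in force. The table compares the further hypotheses. Here P stands for the assumption $M_h^2=M_h$ of \cite{Pen26}.

\begin{center}
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Proved in} & \textbf{In \cite{Pen26}} & \textbf{Here}\\
\midrule
Total energy, both dynamics & Theorem~\ref{thm:total} & none & none\\
Per-head monotonicity, flat & Theorem~\ref{thm:head} & O, P & O\\
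Per-head monotonicity, sphere & Theorem~\ref{thm:head} & O, P, $\tau$ & O, $\tau$\\
\bottomrule
\end{tabular}
\end{center}

\section{Total Energy Monotonicity}\label{sec:total}

\begin{theorem}[Total Energy]\label{thm:total}
\emph{(Requires: S, V.)}
Along the flat dynamics and along the sphere dynamics,
\[
  \frac{d\Em}{dt}=\frac1n\sum_{i=1}^n\|\dot x_i\|^2\ge0 .
\]
\end{theorem}

\begin{proof}
The $C^1$ function $F(s,t)=\frac1{2\beta}\sum_{i,j}e^{\beta\langle x_i(s),M_hx_j(t)\rangle}$ is symmetric by Condition~S, so its two partial derivatives agree on the diagonal. Hence
\begin{equation}\label{eq:power}
  n^2\frac{d\E^h}{dt}=\frac{d}{dt}F(t,t)=2\,\partial_sF(s,t)\big|_{s=t}=\sum_i\langle\dot x_i,f_i^h\rangle .
\end{equation}
Pair \eqref{eq:motion} with $\dot x_i$. The term $r_i\langle x_i,\dot x_i\rangle$ vanishes, because either $r_i=0$ or $\|x_i\|$ is constant. So $\sum_h\langle\dot x_i,f_i^h\rangle=n\|\dot x_i\|^2$, and summing \eqref{eq:power} over $h$ gives the claim.
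\end{proof}

\section{Per-Head Energy Monotonicity}\label{sec:head}

For an individual head we pair the same equation with $f_i^h$.

\begin{theorem}[Per-Head Energy]\label{thm:head}
\emph{(Requires: S, V, O.)}
Along either dynamics,
\begin{equation}\label{eq:head}
  \frac{d\E^h}{dt}=\frac1{n^3}\sum_i\bigl(\|f_i^h\|^2-r_ia_i^h\bigr).
\end{equation}
In flat space this is $n^{-3}\sum_i\|f_i^h\|^2\ge0$. On the sphere it is
\begin{equation}\label{eq:shadow}
  \frac{d\E^h}{dt}=\frac1{n^3}\sum_i\Bigl((b_i^h)^2-a_i^h\sum_{k\ne h}a_i^k\Bigr),
\end{equation}
which is at least $n^{-3}\sum_i(1-\rho_i^h)(b_i^h)^2\ge0$ at every time when Condition~$\tau$ holds.
\end{theorem}

\begin{proof}
By S and O the ranges of the $M_k$ are mutually orthogonal, and $f_i^k$ lies in the range of $M_k$. Pairing \eqref{eq:motion} with $f_i^h$ therefore gives
\[
  n\langle\dot x_i,f_i^h\rangle=\|f_i^h\|^2-r_ia_i^h .
\]
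With \eqref{eq:power}, this proves \eqref{eq:head}. The two values of $r_i$ give the two special cases. Finally, multiplying Condition~$\tau$ by $|a_i^h|=\rho_i^h\|f_i^h\|$ yields $|a_i^h|\sum_{k\ne h}|a_i^k|\le\rho_i^h(b_i^h)^2$.
\end{proof}

\begin{remark}[Orthogonality alone does not give the sign]
Take $n=1$, $M_1=\mathrm{diag}(1,0)$, $M_2=\mathrm{diag}(0,1)$, and $x_1=(\sqrt p,\sqrt{1-p})$. On the sphere, \eqref{eq:head} gives
\[
  \frac{d\E^1}{dt}=p(1-p)\,e^{\beta p}\bigl(e^{\beta p}-e^{\beta(1-p)}\bigr).
\]
This is negative for $0<p<1/2$ and every $\beta>0$.
\end{remark}

\begin{remark}[Dropping P admits new cases]
In $\R^n\oplus\R^n$, let $M_1$ and $M_2$ be $\alpha>0$ times the projections onto the two summands, and let $x_i=(e_i,e_i)/\sqrt2$. Then
\[
  a_i^h=\tfrac{\alpha}{2}e^{\alpha\beta/2},
  \qquad
  \|f_i^h\|^2=\tfrac{\alpha^2}{2}\bigl(e^{\alpha\beta}+n-1\bigr).
\]
If $e^{\alpha\beta}\le n-1$, the common alignment satisfies $\rho\le1/2$, so $\rho<1-\rho^2$. Thus S, V, O and $\tau$ all hold, while P fails unless $\alpha=1$.
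\end{remark}

\section{Lifetime of Radial Dominance}\label{sec:time}

It remains to prove the closing assertion of \cite[Theorem~17]{Pen26}. For a sphere trajectory, define
\[
  \Tc=\inf\{t\ge0:\text{Condition $\tau$ fails at time }t\},
  \qquad
  \Delta(t)=\Em(t)-\frac{H}{2\beta}.
\]

\begin{theorem}[Finite Lifetime]\label{thm:time}
\emph{(Requires: S, V, O; sphere dynamics; $H\ge2$.)}
If $\Delta(0)>0$, then $\Tc\le1/\Delta(0)$. Moreover, $\Delta(0)>0$ whenever all $M_h$ are positive semidefinite and some $f_i^h$ is nonzero at time $0$.
\end{theorem}

The second sentence covers the setting of \cite{Pen26}, where the $M_h$ are orthogonal projections and all outputs are assumed nonzero.

\begin{proof}
Put $u_{ij}^h=\beta\langle x_i,M_hx_j\rangle$, so that $2\beta n^2\Delta=\sum_{h,i,j}(e^{u_{ij}^h}-1)$.

\textbf{Step 1: Radial Dominance forces motion.}
For $0\le t<\Tc$ and every $i$ and $h$,
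\[
  |r_i|\le\sum_k|a_i^k|\le\bigl(\rho_i^h+1-(\rho_i^h)^2\bigr)\|f_i^h\|\le\tfrac54\|f_i^h\| .
\]
The vectors $f_i^1,\dots,f_i^H$ are orthogonal and $\dot x_i\perp x_i$, so \eqref{eq:motion} gives
\[
  n^2\|\dot x_i\|^2=\sum_h\|f_i^h\|^2-r_i^2\ge\Bigl(\frac{16H}{25}-1\Bigr)r_i^2\ge\frac{r_i^2}4 .
\]

\textbf{Step 2: A differential inequality.}
Since $ue^u\ge e^u-1$ for all real $u$,
\[
  \sum_ir_i=\frac1\beta\sum_{h,i,j}u_{ij}^he^{u_{ij}^h}\ge2n^2\Delta .
\]
Suppose $\Delta(0)>0$. Then $\Delta$ stays positive by Theorem~\ref{thm:total}. That theorem, Step~1, and Cauchy--Schwarz give
\[
  \dot\Delta\ge\frac1{4n^3}\sum_ir_i^2\ge\frac1{4n^4}\Bigl(\sum_ir_i\Bigr)^2\ge\Delta^2
  \qquad\text{on }[0,\Tc).
\]
Hence $0<1/\Delta(t)\le1/\Delta(0)-t$ on this interval, and so $\Tc\le1/\Delta(0)$.

\textbf{Step 3: Positive semidefinite heads.}
If some output is nonzero, then some $M_hx_j\ne0$, and positive semidefiniteness gives $u_{jj}^h>0$. The inequality $e^u-1\ge u$ is strict for $u\ne0$. With $m=\sum_ix_i$, it follows that
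\[
  2\beta n^2\Delta>\sum_{h,i,j}u_{ij}^h=\beta\sum_h\langle m,M_hm\rangle\ge0 . \qedhere
\]
\end{proof}

\begin{remark}[Comparison with the original justification]
The reason given in \cite{Pen26} is that $\rho_i^h\to1$ as the tokens cluster. Under Condition~O, Bessel's inequality gives $\sum_h(\rho_i^h)^2\le1$, so this limit can hold for at most one head at each token. The proof above needs no information about the limiting configuration.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The total and per-head energy identities of \cite{Pen26} follow from the derivative \eqref{eq:power} and two inner products with \eqref{eq:motion}. The constraint term $r_ix_i$ vanishes against the velocity, which makes the total energy monotone. Against the output of one head it leaves $r_ia_i^h$, which accounts for the radial shadows. The other results of \cite{Pen26}, on perturbations, normalization, scalar heads and entropy, are separate statements and are not treated here.

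\section{Open Problems}\label{sec:open}

\begin{openproblem}[Lower bounds on the lifetime]
Theorem~\ref{thm:time} bounds $\Tc$ only from above. A lower bound for natural initial data, as sought in \cite[Open Problem~1]{Pen26}, is not provided by our argument. How does $\Tc$ scale with $n$, $d$ and $H$ for independent uniform tokens?
\end{openproblem}

\end{document}
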